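# Model Selection for Nonparametric Regression without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** For normal errors, Yang (1999) bounded the risk of complexity-penalized least squares by a multiple of an index of resolvability, with no condition on the regression function or on the list of linear models. We determine what becomes of this bound when the errors have only a finite variance. For every error distribution and every loss of at most quadratic growth, it holds with the same index plus one explicit remainder. Up to constants the remainder cannot be improved, even if the error distribution is symmetric, unimodal and known. It vanishes for a large enough penalty exactly when the loss of the error has a finite exponential moment. For squared loss we obtain the bound with leading constant one.

**Keywords and phrases:** Heavy-tailed errors; index of resolvability; model complexity; model selection; oracle inequality.

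## 1. Introduction

Suppose that we observe
$$Y_i=f(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent copies of a variable $\epsilon$ with mean zero and variance at most $\sigma^2$, and $\sigma$ is known. The design is fixed, or is independent of the errors and conditioned upon. We identify $f$ with its vector of values at the design points.

Let $\Gamma$ be a countable list of linear models. Model $I$ is a subspace $V_I\subset R^n$ with dimension $r_I$ and projection matrix $M_I$. It carries a complexity $C_I>0$, and $\sum_{I\in\Gamma}2^{-C_I}\le1$. For $\lambda>0$ the index of resolvability is
$$R_n^*(f;\Gamma)=\inf_{I\in\Gamma}R_n(f;I),\qquad R_n(f;I)=\frac{\|f-M_If\|^2+\sigma^2r_I+\lambda\sigma^2C_I}{n}.$$
Put $ASE(\hat f)=\|\hat f-f\|^2/n$. Theorem 1 of Yang (1999) states that for $N(0,\sigma^2)$ errors and $\lambda\ge5.1$, the least squares fit selected by his criterion ABC satisfies
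$$E\,ASE(\hat f)\le\xi R_n^*(f;\Gamma)\tag{1}$$
for all $f$ and $\Gamma$, with $\xi$ depending only on $\lambda$. After the proof he expresses doubt that a bound of this generality is available without normality.

For normal errors, the penalty was refined by Birgé and Massart (2001), and Leung and Barron (2006) reached $\xi=1$ by mixing the fits. Sub-Gaussian errors were treated by Baraud, Comte and Viennet (2001) and, with leading constant one, by Bellec (2018).

Results for heavier tails give up part of (1). Baraud (2000) needs only finitely many moments, but restricts the number of models of each dimension to grow polynomially. For sub-exponential errors, Sauvé (2009) treats histograms with $f$ bounded, and the penalty of Baraud (2010) depends on the sup-norm geometry of the models. The closest result for unrestricted lists is Theorem 3.1 of Zhang, Liu and Yang (2026). For tails of order $\exp(-ct^\alpha)$, it has leading constant 2 and replaces $C_I$ by $C_I^{2/\alpha}$. The estimators of Baraud, Birgé and Sart (2017) need no moments, but they use a model for the error density, and their Hellinger bounds for unbounded linear models carry a logarithmic factor.

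We keep the index and the full generality of (1), and ask what each error distribution costs under each loss. The answer is a single function of $\lambda$, which we call the tail excess. It appears in both our upper and lower bounds.

Section 2 defines the tail excess and Section 3 gives examples. The criteria are in Section 4 and the risk bounds in Section 5. Section 6 applies them to sparse approximation. The appendix contains the proofs and names the sources of the techniques.

## 2. Loss Functions and Tail Excess

A *loss* is an even function $\rho$ with $0\le\rho(t)\le t^2$ such that, on $(0,\infty)$, $\rho(t)$ is nondecreasing and $\rho(t)/t^2$ is nonincreasing. A loss is continuous and satisfies
$$\rho(vt)\ge v^2\rho(t)\quad(0\le v\le1),\qquad\rho(a+b)\le2\rho(a)+2\rho(b).\tag{2}$$
The second inequality follows from the first with $t=|a|+|b|$. We measure accuracy by
$$L_\rho(\hat f)=\frac1n\sum_{i=1}^n\rho(\hat f_i-f_i).$$

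**Definition:** Let $T(x)=E[\rho(\epsilon)1\{\rho(\epsilon)>x\}]$. For $\kappa>0$, the *tail excess* of the errors under $\rho$ is
$$\delta_\rho(\kappa)=\sup_{z\ge1}\left\{T(\kappa\sigma^2z)-\sigma^2e^{-z}\right\}.\tag{3}$$

This is the amount of expected loss that must be removed from the top of the distribution to bring the rest under an exponential envelope. It does not involve $n$, $f$ or $\Gamma$. It is nonincreasing, and $0\le\delta_\rho(\kappa)\le T(\kappa\sigma^2)\to0$ as $\kappa\to\infty$. Moreover,
$$\delta_\rho(\kappa)=0\text{ for some }\kappa\iff Ee^{c\rho(\epsilon)}<\infty\text{ for some }c>0,\tag{4}$$
since each side is equivalent to exponential decay of $T$.

## 3. Examples of Losses and Error Distributions

I). *Squared loss.* For $\rho(t)=t^2$ we write $\delta_2$ for the tail excess. By (4), it eventually vanishes exactly for sub-Gaussian errors. Suppose instead that, for some $0<\alpha<2$ and $c>0$,
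$$P(|\epsilon|>\sigma t)\le2\exp(-ct^\alpha),\qquad t>0.\tag{5}$$
For large $\kappa$ we have $T(\kappa\sigma^2z)\le\sigma^2\exp\{-c_1(\kappa z)^{\alpha/2}\}$. Only $z\ge c_2\kappa^{\alpha/(2-\alpha)}$ can then contribute to (3), so
$$\delta_2(\kappa)\le\sigma^2\exp\left(-c_3\kappa^{\alpha/(2-\alpha)}\right).\tag{6}$$
The positive constants depend on $c$ and $\alpha$.

II). *Huber-type losses.* For $\rho(t)=\min(t^2,\sigma^{2-\alpha}|t|^\alpha)$, the tail excess eventually vanishes under (5).

III). *Logarithmic loss.* For $\rho(t)=\sigma^2\ln(1+t^2/\sigma^2)$ we have $Ee^{\rho(\epsilon)/\sigma^2}\le2$. Since $y\le e^{y/2}$, it follows that $T(\sigma^2x)\le2\sigma^2e^{-x/2}$. Hence $\delta_\rho(4)=0$ for every error distribution.

IV). *Bounded losses.* If $\rho\le\kappa\sigma^2$, then $\delta_\rho(\kappa)=0$.

## 4. Model Selection Criteria

Given $\sigma$ and $\lambda$, none of the following procedures uses the error distribution.

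I). *General loss.* Put
$$\rho_\lambda(t)=\max\{\rho(t),\min(t^2,\lambda\sigma^2)\},\qquad\psi(t)=12\int_0^1(1-v)\rho_\lambda(vt)\,dv.$$
Let $V_I^+$ be the span of $V_I$ and the constant vector $\mathbf 1$. For $I\in\Gamma$ and $g\in V_I^+$ define
$$\mathrm{crit}(I,g)=\sum_{i=1}^n\psi(Y_i-g_i)+K_0\sigma^2r_I+\lambda\sigma^2C_I,\tag{7}$$
where $K_0$ is an absolute constant fixed in the proof. Choose $(\hat I,\hat g)$ measurably, within $\sigma^2$ of the infimum. Robust contrasts in criteria of AIC type go back to Ronchetti (1985).

With asymmetric errors $\hat g$ estimates $f$ only up to an additive constant, which we correct as follows. For $1\le j\le n$, clip the residuals $Y_i-\hat g_i$ to $[-\sigma\sqrt{n/j},\sigma\sqrt{n/j}]$ and let $m_j$ be their average. Let $D_j$ be the closed interval with center $m_j$ and radius $7\sigma\sqrt{j/n}$. Take the smallest $j$ for which $D_j\cap\dots\cap D_n$ is nonempty, and let $\hat\mu$ be the midpoint of that intersection. The estimator is
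$$\hat f_\rho=\hat g+\hat\mu\mathbf 1.$$

II). *Squared loss.* With $\hat Y_I=M_IY$, Yang's criterion is
$$ABC(I)=\|Y-\hat Y_I\|^2+2\sigma^2r_I+\lambda\sigma^2C_I.$$
Let $\hat f_{\rm sel}$ be the fit it selects. For a probability vector $w$ on $\Gamma$ put $\hat Y_w=\sum_Jw_J\hat Y_J$. Let $\hat f_{\rm mix}=\hat Y_{\hat w}$, where $\hat w$ minimizes
$$H(w)=\sum_Jw_JABC(J)-\frac12\sum_Jw_J\|\hat Y_J-\hat Y_w\|^2.\tag{8}$$
This is $Q$-aggregation (Dai, Rigollet and Zhang (2012)) in the form used by Bellec (2018). A minimizer exists because $H$ is lower semicontinuous and the sets $\{w:\sum w_JC_J\le c\}$ are compact in $\ell_1$. The fit is unique because $H(w)-\|\hat Y_w\|^2/2$ is linear in $w$.

## 5. Main Results

**Theorem 1.** There is an absolute constant $K$ such that, for every loss $\rho$, every error distribution with mean zero and variance at most $\sigma^2$, every $\lambda\ge K$, and all $n$, $f$ and $\Gamma$,
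$$E\,L_\rho(\hat f_\rho)\le K\left\{R_n^*(f;\Gamma)+\frac{\sigma^2}{n}+\delta_\rho(\lambda/K)\right\}.\tag{9}$$

Remarks:

1. The term $\sigma^2/n$ is absorbed by the index if all $r_I\ge1$.

2. With the logarithmic loss and $\lambda=4K$ the remainder is zero. In that loss, Yang's bound holds for every error distribution with finite variance.

3. The proof gives very large values of $K_0$ and $K$. The theorem determines the form of the bound, not a practical penalty.

For squared loss, more can be said about the leading constant.

**Theorem 2.** Let the errors have mean zero and variance exactly $\sigma^2$. There is an absolute constant $K$ such that, for $\lambda\ge K$ and all $n$, $f$ and $\Gamma$,
$$E\,ASE(\hat f_{\rm mix})\le R_n^*(f;\Gamma)+47\,\delta_2(\lambda/K),\tag{10}$$
$$E\,ASE(\hat f_{\rm sel})\le3R_n^*(f;\Gamma)+94\,\delta_2(\lambda/K).\tag{11}$$

For normal errors, (11) gives back (1), apart from the numerical threshold for $\lambda$. Under (5), taking $\lambda$ to be a large multiple of $(\ln n)^{2/\alpha-1}$ makes the remainder $O(\sigma^2/n)$, by (6). The complexity term is then of order $(\ln n)^{2/\alpha-1}C_I$. This improves the $C_I^{2/\alpha}$ of Zhang, Liu and Yang (2026) whenever $C_I$ is of larger order than $\ln n$.

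We next show that the remainder is necessary, whatever leading constant is allowed. Call a distribution *symmetric unimodal* if, apart from a possible atom at zero, it has an even density that is nonincreasing on $(0,\infty)$.

**Theorem 3.** Let the errors be symmetric unimodal with variance at most $\sigma^2$, let $\rho$ be a loss, and let $\lambda,\xi\ge1$. Put $K_\xi=100\xi\{1+\log_2(100e^2\xi)\}$. Then
$$\liminf_{n\to\infty}\ \sup_\Gamma\ \inf_{\hat f}\ \sup_{f\in R^n}\left\{E\,L_\rho(\hat f)-\xi R_n^*(f;\Gamma)\right\}\ge\frac{\delta_\rho(K_\xi\lambda)}{100}.\tag{12}$$
The first supremum is over lists together with their complexities. The infimum is over all estimators, including those that use the error distribution.

Theorems 1 and 3, with (4), settle the question raised by Yang's remark.

**Corollary 1:** For symmetric unimodal errors with variance at most $\sigma^2$ and any loss $\rho$, the following are equivalent.

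1. There are constants $\xi$ and $\lambda$ such that, for every $n$ and $\Gamma$, some estimator satisfies $E\,L_\rho(\hat f)\le\xi\{R_n^*(f;\Gamma)+\sigma^2/n\}$ for all $f$.

2. $Ee^{c\rho(\epsilon)}<\infty$ for some $c>0$.

The second statement implies the first for all centered errors with variance at most $\sigma^2$.

Among symmetric unimodal distributions, (1) therefore requires sub-Gaussian tails, and no estimator avoids this requirement. For Laplace errors the loss can grow at most linearly. For Student errors it can grow at most logarithmically.

Remarks:

1. For an arbitrary $\epsilon$, the remainder is optimal over the class of centered errors whose absolute value is stochastically at most $|\epsilon|$. Indeed, (9) holds uniformly over this class. The class contains the symmetric unimodal variable $\omega\epsilon$, where $\omega$ is independent of $\epsilon$ and uniform on $[-1,1]$. Restricting to $|\omega|\ge1/2$ shows that its tail function is at least $T(4x)/8$. Replacing $z$ by $4z$ in (3) then shows that its tail excess is at least $\delta_\rho(16\kappa)/8$.

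2. Optimality refers to unrestricted lists. For a particular small list, the bounds of Baraud (2000) or of Zhang, Liu and Yang (2026) can be smaller than ours.

## 6. Application to Adaptive Estimation

Let the $\mathbf X_i$ be independent and uniform on $[0,1]^d$, and let $\varphi_1,\varphi_2,\dots$ belong to $L_2[0,1]^d$. As in Section 6.3 of Yang (1999), use all models spanned by $\varphi_{l_1},\dots,\varphi_{l_k}$ with $k\ge1$ and $l_j\le j^\tau$, for a fixed $\tau>1$. They can be given complexities of order $k\ln(k+1)$.

Let $\mathcal S(s,A)$ consist of the functions that, for every $k$, lie within $L_2$ distance $Ak^{-s}$ of some $k$-term model. Averaging over the design and choosing $k$ of order $\{n/(\lambda\ln n)\}^{1/(2s+1)}$ gives, for $1\le\lambda\le n/\ln n$,
$$\sup_{f\in\mathcal S(s,A)}E\,R_n^*(f;\Gamma)=O\left((\lambda\ln n/n)^{2s/(2s+1)}\right).\tag{13}$$

**Corollary 2:** The following rates hold uniformly on $\mathcal S(s,A)$, for estimators that do not use $s$ or $A$.

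1. For every error distribution with finite variance, the risk in logarithmic loss is $O((\ln n/n)^{2s/(2s+1)})$. The same rate holds for $ASE$ over the functions satisfying a known bound $|f|\le B$.

2. Under (5), with variance $\sigma^2$, ABC with $\lambda$ a large multiple of $(\ln n)^{2/\alpha-1}$ has mean $ASE$ of order at most $\{(\ln n)^{2/\alpha}/n\}^{2s/(2s+1)}$.

In the second case, the same calculation with $C_I^{2/\alpha}$ in the index gives only $n^{-2s/(2s+2/\alpha)}$, up to logarithms. The gain is thus a power of $n$.

## Appendix: Proofs of the Results

The letter $K$ denotes absolute constants that may change from line to line, and $E[Z;G]$ means $E(Z1_G)$. Put $u(t)=\min(t^2,1)$, and $U(t)=\sum_iu(t_i)$ for a vector $t$. We repeatedly use
$$e^x\le1+x+\tfrac12x^2e^{|x|}.\tag{14}$$

**Lemma 1.** Let $k=\kappa\sigma^2>0$. There is an event $G\subset\{\rho(\epsilon)>k\}$, depending on $\epsilon$ and an independent uniform variable, such that
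$$E[\rho(\epsilon);G]=\delta_\rho(\kappa),\qquad E\left[\rho(\epsilon)e^{\rho(\epsilon)/(2k)};G^c\right]\le3\sigma^2.$$

*Proof:* Let $G$ collect the largest values of $\rho(\epsilon)$ until the first equality holds, using the uniform variable to split an atom if necessary. Since $\delta_\rho(\kappa)\le T(k)$, we may take $G\subset\{\rho(\epsilon)>k\}$. Then
$$T_0(x):=E[\rho(\epsilon);\rho(\epsilon)>x,\,G^c]=(T(x)-\delta_\rho(\kappa))_+.$$
This is at most $\sigma^2$ for all $x$, and at most $\sigma^2e^{-x/k}$ for $x\ge k$. The second expectation in the lemma therefore equals
$$T_0(0)+\int_0^\infty\frac{e^{x/(2k)}}{2k}T_0(x)\,dx\le\sigma^2(e^{1/2}+e^{-1/2})\le3\sigma^2.\qquad\square$$

The next lemma is the main step. It controls a clipped process over a whole affine space, without a logarithmic factor or a condition on the leverages. The proof combines a change of measure with Gaussian perturbations, as in Audibert and Catoni (2011), with a random subsample in the spirit of Clarkson and Shor (1989). Its estimate for leverages outside the subsample follows Cohen et al. (2015).

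**Lemma 2.** Let $(\alpha_i,\beta_i)$, $1\le i\le n$, be independent pairs with $E\alpha_i=0$, $\alpha_i^2\le\beta_i$ and $E\beta_ie^{11\beta_i}\le v$. Let $\mathcal A\subset R^n$ be an affine space of dimension $r$. There is a random variable $N>0$ with $EN=1$ such that, for all $t\in\mathcal A$,
$$\sum_i\left\{\alpha_it_i1\{|t_i|\le1\}+\beta_iu(t_i)\right\}\le(1+42v)U(t)+42vr+\ln N.\tag{15}$$

*Proof:* Let $V$ be the direction space of $\mathcal A$. For $W\subset\{1,\dots,n\}$, a subscript $W$ denotes restriction to the coordinates in $W$. Define
$$\tau_i(W)=\sup\{x_i^2:x\in V,\ \|x_W\|\le1\}\in[0,\infty].$$
For $i\in W$ these are the diagonal entries of the projection onto $V_W$. Each of them is therefore at most 1, and their sum is at most $r$. For $i\notin W$,
$$\min\{1,\tau_i(W)\}\le2\tau_i(W\cup\{i\}).\tag{16}$$
Indeed, if $0\le c<\min\{1,\tau_i(W)\}$, some $x\in V$ has $x_i^2=c$ and $\|x_W\|\le1$, so that $\|x_{W\cup\{i\}}\|^2\le2$.

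Let $h\in\mathcal A_W$. If $\tau_i(W)<\infty$, all $x\in\mathcal A$ with $x_W=h$ have the same $i$th coordinate, which we call $h_i$. Otherwise put $h_i=\infty$ and $u(h_i)=1$.

We define two kinds of distribution for the pair $(W,h)$.

- Under $\Pi$, $W$ is a uniformly random subset of $\{1,\dots,n\}$. Given $W$, $h$ is standard normal on $\mathcal A_W$, centered at the point $o_W$ of $\mathcal A_W$ nearest the origin.
- For $t\in\mathcal A$ let $S=\{i:|t_i|>1\}$. Under $Q_t$, $W$ is a uniformly random subset of $S^c$. Given $W$, $h$ is standard normal on $\mathcal A_W$, centered at $t_W$.

Since $\|t_W-o_W\|\le\|t_W\|$, the Kullback–Leibler divergence satisfies
$$D(Q_t\|\Pi)\le|S|\ln2+\tfrac12\sum_{i\notin S}t_i^2\le U(t).\tag{17}$$

Under $Q_t$ and given $W$, the variable $h_i$ is $N(t_i,\tau_i(W))$ whenever $\tau_i(W)<\infty$. In all cases $|h_i|\ge|t_i|$ with probability at least $1/2$. Let $h_i^W=h_i$ for $i\in W$ and $h_i^W=0$ otherwise, and put
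$$\gamma_i=2\alpha_ih_i^W+2\beta_iu(h_i).$$
Each $i\notin S$ belongs to $W$ with probability $1/2$. Hence the left side of (15) is at most $\int\sum_i\gamma_i\,dQ_t$.

For fixed $(W,h)$ let $\Lambda_i=\ln Ee^{\gamma_i}$, the expectation being over $(\alpha_i,\beta_i)$. We have
$$|\gamma_i|\le(h_i^W)^2/8+10\beta_i,\qquad\gamma_i^2/2\le4\beta_i(h_i^W)^2+4\beta_i^2u(h_i).$$
By (14) and $\beta_i\le e^{\beta_i}$,
$$\Lambda_i\le10v\,h_i^2e^{h_i^2/8}\quad(i\in W),\qquad\Lambda_i\le6v\,u(h_i)\quad(i\notin W).$$
We average these bounds under $Q_t$, first conditionally on $W$.

- If $i\in W$, then $|t_i|\le1$ and $\tau_i(W)\le1$. The mean of $h_i^4$ is at most $3(t_i^2+\tau_i(W))^2$, and the mean of $e^{h_i^2/4}$ is at most $\sqrt{2e}$. By Cauchy–Schwarz, the mean of $\Lambda_i$ is at most $30v\{u(t_i)+\tau_i(W)\}$.
- If $i\in S$, then $\Lambda_i\le6v=6v\,u(t_i)$.
- If $i\notin S\cup W$, Jensen's inequality and (16) bound the mean of $\Lambda_i$ by $6v\{u(t_i)+2\tau_i(W\cup\{i\})\}$.

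For $i\notin S$, the variables $1\{i\notin W\}\tau_i(W\cup\{i\})$ and $1\{i\in W\}\tau_i(W)$ have the same mean under $Q_t$. Therefore
$$\int\sum_i\Lambda_i\,dQ_t\le42v\{U(t)+r\}.\tag{18}$$

Finally let $N=\int\exp\{\sum_i(\gamma_i-\Lambda_i)\}\,d\Pi$. It does not depend on $t$, and $EN=1$ by independence. Jensen's inequality gives
$$\int\sum_i(\gamma_i-\Lambda_i)\,dQ_t\le D(Q_t\|\Pi)+\ln N.$$
Together with (17) and (18), this proves (15). $\square$

The correction $\hat\mu$ uses the intersection of intervals of Lepskii (1991), which Devroye et al. (2016) applied to the estimation of a mean.

**Lemma 3.** Let $e_1,\dots,e_n$ be i.i.d. with mean $\mu$ and $Ee_i^2\le9\sigma^2$, and let $t$ be any random vector. If $\hat\mu$ is computed from the residuals $e_i-t_i$, then
$$nE(\hat\mu-\mu)^2\le K\Big\{\sigma^2+E\sum_i\min(t_i^2,\sigma^2)\Big\}.$$

*Proof:* Take $\sigma=1$ and write $U=U(t)$. Let $\bar m_j$ be the average of the $e_i$ clipped at $\pm\sqrt{n/j}$. Since $(|x|-M)_+\le x^2/(4M)$, we have $|E\bar m_j-\mu|\le\frac94\sqrt{j/n}$. Bernstein's inequality gives
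$$P\left(|\bar m_j-E\bar m_j|>\sqrt{j/n}\right)\le2e^{-j/20}.$$
Let $j_1$ be the largest $j$ for which this event occurs, or zero if there is none. Then $Ej_1\le K$.

Separating the coordinates with $|t_i|\le1$ from the others, we obtain for $j\ge U$
$$|m_j-\bar m_j|\le\sqrt{U/n}+2U/\sqrt{nj}\le3\sqrt{j/n}.$$
Also $\mu\in D_n$ always, because $|m_n|\le1$ and $|\mu|\le3$. Thus $\mu\in D_j$ for every $j\ge j^*:=\min\{n,1+j_1+\lfloor U\rfloor\}$. By construction $\hat\mu\in D_{j^*}$ as well, so $n(\hat\mu-\mu)^2\le196j^*$. $\square$

**Proof of Theorem 1:** The problem is invariant under division of the data by $s>0$ and replacement of $\rho$ by $\rho(s\,\cdot)/s^2$. We may therefore assume that $\lambda\sigma^2=4$.

*Step 1: the contrast.* Both $\rho_\lambda$ and $\psi$ are losses, and $\psi(t)=t^2$ for $|t|\le2$. By (2) and monotonicity, $\rho_\lambda\le\psi\le6\rho_\lambda$.

For $t>0$ write $\psi(t)=12\Phi(t)/t^2$, where $\Phi(t)=\int_0^t(t-x)\rho_\lambda(x)\,dx$. Then
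$$\psi''=12\left(\Phi''/t^2-4\Phi'/t^3+6\Phi/t^4\right).$$
The functions $\Phi''$, $\Phi'$ and $\Phi$ are nonnegative and at most $t^2$, $t^3/3$ and $t^4/12$ respectively. Hence $|\psi''|\le18$. Since $\psi\ge0$, Taylor's formula also gives $(\psi')^2\le36\psi$.

For real $x$ and $t$ put $\Delta(x,t)=\psi(x)-\psi(x-t)+\psi(t)/2$. We claim that
$$\Delta(x,t)\le2\psi(x),\qquad\Delta(x,t)\le\psi'(x)\,t\,1\{|t|\le1\}+10\psi(x)u(t).\tag{19}$$
The first bound follows from (2), and it implies the second when $|t|>1$. If $|t|\le1$ and $|x|\le1$, then $\Delta=2xt-t^2/2$. If $|t|\le1<|x|$, then $\Delta\le\psi'(x)t+9t^2+t^2/2$ and $\psi(x)\ge1$. This proves (19).

*Step 2: the errors.* Put $b_0=2304$, $k=1/(264b_0)$ and $\delta=\delta_\rho(k\lambda/4)$. Let $G$ be the event of Lemma 1 for this $k$, and let $G_i$ be its independent copy attached to $\epsilon_i$. For $\lambda\ge8/k$ we have $P(G)\le\sigma^2/k\le1/2$.

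Let $a$ minimize $E[\psi(\epsilon-a);G^c]$ over $[-1,1]$. The minimum is at most $\sigma^2$, so (2) gives $a^2P(G^c)\le4\sigma^2$. Thus $a^2\le8\sigma^2<1$, and the minimizer is interior. With $e_i=\epsilon_i-a$ we obtain
$$E[\psi'(e_i);G_i^c]=0,\qquad E[\psi(e_i);G_i^c]\le\sigma^2,\qquad Ee_i^2\le9\sigma^2.\tag{20}$$

Next, $\psi(e_i)\le2\psi(\epsilon_i)+2\le12\rho(\epsilon_i)+50$. In particular $\psi(e_i)\le62\rho(\epsilon_i)/k$ whenever $\rho(\epsilon_i)>k$. The variable $\Omega=\sum_i\psi(e_i)1_{G_i}$ therefore satisfies $E\Omega\le62n\delta/k$.

Set
$$\alpha_i=8\psi'(e_i)1_{G_i^c},\qquad\beta_i=b_0\psi(e_i)1_{G_i^c}.$$
Then $E\alpha_i=0$, $\alpha_i^2\le\beta_i$, and $e^{11\beta_i}\le Ke^{\rho(\epsilon_i)/(2k)}$. Use (20) on $\{\rho(\epsilon_i)\le k\}$ and Lemma 1 on its complement. This gives
$$E\beta_ie^{11\beta_i}\le v:=K_1\sigma^2$$
for an absolute constant $K_1$. We fix $K_0=6K_1$ in (7) and require $\lambda\ge168K_1$, so that $42v\le1$.

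*Step 3: a bound over all models.* Apply Lemma 2 to each space $V_J^+-f$, obtaining a variable $N_J$. Let $N=\sum_J2^{-C_J}N_J$. Then $EN\le1$ and $\ln N_J\le C_J+N-1$.

For $g\in V_J^+$ put $t=g-f-a\mathbf 1$. Then $t\in V_J^+-f$ and $Y-g=e-t$. Use the first bound of (19) on $G_i$ and the second on $G_i^c$. By (15),
$$8\sum_i\Delta(e_i,t_i)\le2U(t)+42K_1\sigma^2(r_J+1)+C_J+N-1+16\Omega.$$
Since $U(t)\le\sum_i\psi(t_i)$, this implies
$$2\sum_i\psi(t_i)\le8\Big\{\mathrm{crit}(J,g)-\sum_i\psi(e_i)\Big\}+42K_1\sigma^2+N-1+16\Omega.\tag{21}$$

*Step 4: comparison with a fixed model.* Fix $I$ and let $b=M_If-f$. Taylor's formula and (20) on $G_i^c$, together with (2) on $G_i$, give
$$E\sum_i\{\psi(e_i-b_i)-\psi(e_i)\}\le9\|b\|^2+E\Omega.$$
Apply (21) at $(\hat I,\hat g)$ and use $\mathrm{crit}(\hat I,\hat g)\le\mathrm{crit}(I,M_If+a\mathbf 1)+\sigma^2$. For $\hat t=\hat g-f-a\mathbf 1$ this yields
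$$E\sum_i\psi(\hat t_i)\le K\{nR_n(f;I)+\sigma^2+n\delta\}.$$

The residuals of $\hat g$ are $e_i-\hat t_i$, and $Ee_i=-a$. Also $\min(t^2,\sigma^2)\le\psi(t)$. Lemma 3 therefore gives a bound of the same form for $nE(\hat\mu+a)^2$. Finally, by (2),
$$nL_\rho(\hat f_\rho)\le2\sum_i\psi(\hat t_i)+2n(\hat\mu+a)^2.$$
Taking the infimum over $I$ and using the monotonicity of $\delta_\rho$ proves (9). $\square$

Theorem 2 needs a bound for quadratic forms in which the tail scale $\theta$ enters only to the first power. A bound of this type, and the self-bounding argument used below, are due to Bellec (2019). We write $\|B\|$ for the operator norm and $\|B\|_F$ for the Frobenius norm.

**Lemma 4.** Let $\eta_1,\dots,\eta_n$ be i.i.d. and centered, with $E\eta_i^2\le1$ and $E\eta_i^2e^{\eta_i^2/\theta}\le20$ for some $\theta\ge1$. There is an absolute constant $K_2\ge1$ such that, for every vector $x$ and every symmetric $B$ with $\|B\|\le1/(K_2\theta)$,
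$$\ln E\exp(x'\eta+\eta'B\eta-E\eta'B\eta)\le K_2\theta(\|x\|^2+\|B\|_F^2).$$

*Proof:* We have $|s\eta_i|\le\eta_i^2/\theta+\theta s^2/4$ and $\eta_i^2\le\theta e^{\eta_i^2/(2\theta)}$. By (14),
$$Ee^{s\eta_i}\le e^{11\theta s^2}\quad(s\in R),\qquad Ee^{s\eta_i^2}\le e^{sE\eta_i^2+10\theta s^2}\quad\Big(|s|\le\frac1{2\theta}\Big).\tag{22}$$
Let $B^\circ$ be the off-diagonal part of $B$, and let $\tilde\eta$ be an independent copy of $\eta$. For independent centered coordinates, the decoupling inequality states that $EF(\eta'B^\circ\eta)\le EF(4\tilde\eta'B\eta)$ for convex $F$ (Vershynin (2018), Theorem 6.1.1 and Remark 6.1.3). Hence, for every symmetric $B$,
$$Ee^{\eta'B^\circ\eta}\le E\exp(176\theta\,\eta'B^2\eta).\tag{23}$$

Let $M$ be positive semidefinite with $\|M\|\le1/(704\theta)$, so that $\phi=Ee^{\eta'M\eta}$ is finite. By Cauchy–Schwarz, (22) and (23),
$$\phi^2\le Ee^{2\sum_iM_{ii}\eta_i^2}\;Ee^{2\eta'M^\circ\eta}\le e^{3\,\mathrm{tr}M}\,Ee^{704\theta\,\eta'M^2\eta}\le e^{3\,\mathrm{tr}M}\phi.$$
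Thus $\phi\le e^{3\,\mathrm{tr}M}$. Taking $M=176\theta B^2$ in (23) gives $Ee^{\eta'B^\circ\eta}\le\exp(528\theta\|B\|_F^2)$ whenever $\|B\|\le1/(352\theta)$.

Now apply Hölder's inequality with three equal exponents to the linear, diagonal and off-diagonal terms. The first two are covered by (22), and the third by the bound just proved. $\square$

**Proof of Theorem 2:** Take $\sigma=1$ and fix $I$. For $J\in\Gamma$ write $\ell_J=\|\hat Y_J-f\|^2$ and $A=A_J=M_J-M_I$, so that $\|A\|\le1$. Define
$$Z_J=2\epsilon'AY-2\,\mathrm{tr}A-\tfrac14\|AY\|^2,\qquad Z=\sup_J(Z_J-\lambda C_J).$$
Expanding the residual sums of squares gives
$$\ell_J-ABC(J)+ABC(I)-\tfrac14\|AY\|^2=\ell_I+\lambda C_I+Z_J-\lambda C_J.\tag{24}$$
For the selected $J$ we have $ABC(J)\le ABC(I)$. Also $\|AY\|^2\le2\ell_J+2\ell_I$. Hence
$$\|\hat f_{\rm sel}-f\|^2\le3\ell_I+2\lambda C_I+2Z.$$

For the mixture we follow Bellec (2018, Proposition 3.2). Let $S=\sum_J\hat w_J\|\hat Y_J-\hat f_{\rm mix}\|^2$. The derivative of $H$ at $\hat w$ toward the point mass at $I$ is nonnegative, which means that
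$$H(\hat w)+\tfrac12\|\hat f_{\rm mix}-\hat Y_I\|^2\le ABC(I).$$
Since $\|\hat f_{\rm mix}-\hat Y_I\|^2=\sum_J\hat w_J\|A_JY\|^2-S$, this reads
$$S\ge\sum_J\hat w_J\left\{ABC(J)-ABC(I)+\tfrac12\|A_JY\|^2\right\}.$$
By (24),
$$\|\hat f_{\rm mix}-f\|^2=\sum_J\hat w_J\ell_J-S\le\ell_I+\lambda C_I+Z.$$
As $E\ell_I=\|f-M_If\|^2+r_I$, it remains to prove that $EZ\le47n\delta$, where $\delta=\delta_2(\kappa)$ and $\kappa=\lambda/(1152K_2)\ge1$.

Take the events $G_i$ of Lemma 1 for squared loss and this $\kappa$. Let $m=E[\epsilon_i;G_i]$ and split $\epsilon=\eta+\zeta$, with
$$\eta_i=\epsilon_i1_{G_i^c}+m,\qquad\zeta_i=\epsilon_i1_{G_i}-m.$$
Both parts are centered. We have $m^2\le\delta\le1$, $E\zeta_i^2\le\delta$ and $1-2\delta\le E\eta_i^2\le1$. With $y=\epsilon_i^21_{G_i^c}$ and $\theta=4\kappa$, Lemma 1 gives
$$E\eta_i^2e^{\eta_i^2/\theta}\le2e^{1/2}E(y+1)e^{y/(2\kappa)}\le2e^{1/2}\left(3+\tfrac52\right)<20.$$
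So Lemma 4 applies to $\eta$.

Write $\epsilon'AY=\eta'A(f+\eta)+\zeta'A\eta+\zeta'AY$ and use the three inequalities
$$2\zeta'AY\le\tfrac18\|AY\|^2+8\|\zeta\|^2,\qquad2\zeta'A\eta\le\tfrac1{32}\|A\eta\|^2+32\|\zeta\|^2,$$
$$\|AY\|^2\ge\tfrac12\|A(f+\eta)\|^2-\|\zeta\|^2.$$
With $x=2Af-A^2f/8$ and $B=2A-A^2/32$, they yield
$$Z_J\le x'\eta+\eta'B\eta-\mathrm{tr}B-\tfrac1{32}(\|Af\|^2+\|A\|_F^2)+41\|\zeta\|^2.$$
Here $\|x\|\le3\|Af\|$, $\|B\|_F\le3\|A\|_F$ and $\|B\|\le3$. Also $E\eta'B\eta-\mathrm{tr}B\le6n\delta$. Thus $Z_J\le Z_J^0+41\|\zeta\|^2+6n\delta$, where
$$Z_J^0=x'\eta+\eta'B\eta-E\eta'B\eta-\tfrac1{32}(\|Af\|^2+\|A\|_F^2).$$
Since $\lambda=288K_2\theta$, Lemma 4 applied to $x/\lambda$ and $B/\lambda$ gives $Ee^{Z_J^0/\lambda}\le1$. Therefore
$$E\sup_J(Z_J^0-\lambda C_J)\le\lambda\ln\sum_Je^{-C_J}\le0,$$
and $EZ\le47n\delta$ follows. $\square$

**Proof of Theorem 3:** Take $\sigma=1$ and $\kappa=K_\xi\lambda$. The left side of (12) is nonnegative, as is seen from the single model $\{0\}$ with complexity 1. It suffices to bound it below by $(T-e^{-z})/100$ for each $z\ge1$ with $T:=T(\kappa z)>0$.

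The set $\{y:\rho(y)>\kappa z\}$ has the form $\{|y|>s\}$ with $s\ge\sqrt{\kappa z}\ge4$. Put $q=P(|\epsilon|>s)$, so that $0<q\le T/(\kappa z)\le1/16$.

*Step 1: one coordinate.* Let $F$ be the error distribution and $p$ the density of its continuous part. Give a coordinate of $f$ the law of $\frac12\tilde\epsilon\,1\{|\tilde\epsilon|>s\}$, where $\tilde\epsilon\sim F$. This prior has mass $1-q$ at zero and density $\nu(x)=2p(2x)1\{|x|>s/2\}$ elsewhere.

If $|y|\le2$ and $|x|>s/2$, then $0<|x+y|\le2|x|$, so $p(x+y)\ge\nu(x)/2$. For any decision rule $d$ and any $|y|\le2$, the atom of the prior therefore contributes at least $\frac14\int\rho(d(x+y))\nu(x)\,dx$ to the Bayes risk. The whole Bayes risk is thus at least
$$\frac14\int_{|y|\le2}\int\left\{\rho(d(x+y))+\rho(d(x+y)-x)\right\}\nu(x)\,dx\,F(dy).$$
By (2), the term in braces is at least $\rho(x)/2\ge\rho(2x)/8$. Also $F([-2,2])\ge3/4$ and $\int\rho(2x)\nu(x)\,dx=T$. Hence the Bayes risk is at least $3T/128\ge T/50$.

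*Step 2: the list.* Let $\pi_0=e^{-z}/(100\xi)$ and $m=\lceil\pi_0/q\rceil$, so that $\pi_0\le mq\le\pi_0+q<1$. Form $N=\lfloor n/m\rfloor$ disjoint blocks of $m$ coordinates. Draw $f$ independently on these coordinates from the prior of Step 1, and set it to zero elsewhere. By independence, every estimator has Bayes risk at least $(mN/n)T/50$ in the loss $L_\rho$.

For each set $I$ of blocks, let $V_I$ consist of the vectors supported on those blocks. Put $\pi=1-(1-q)^m\le mq$ and
$$2^{-C_I}=\pi^{|I|}(1-\pi)^{N-|I|}.$$
These weights sum to one. Now let $I$ be the random set of blocks on which $f$ is not identically zero. Then $f\in V_I$ and $Er_I=Nm\pi\le n(\pi_0+q)$. Since $x\log_2(e/x)$ increases on $(0,1]$,
$$EC_I\le N\pi\log_2(e/\pi)\le nq\log_2(e/\pi_0)\le nqz\log_2(100e^2\xi).$$
Consequently
$$\xi\,ER_n^*(f;\Gamma)\le\xi\pi_0+\frac{q\kappa z}{100}\le\frac{e^{-z}+T}{100}.$$
Subtracting this from the Bayes risk and letting $n\to\infty$ gives the lower bound $(T-e^{-z})/100$. $\square$

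**Proof of Corollary 2:** The claim for logarithmic loss follows from (9), (13) and Example III. If $|f|\le B$, take $\rho(t)=\min(t^2,4B^2)$ and $\lambda=K(1+4B^2/\sigma^2)$, so that the remainder in (9) is zero. Clipping $\hat f_\rho$ to $[-B,B]$ gives an estimator whose $ASE$ is at most $L_\rho(\hat f_\rho)$. The second part follows from (6), (11) and (13). $\square$
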